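\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\ew}{\varepsilon_{\mathrm w}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{The Reliability Function of Quantum Soft Covering with Optimal Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can a designed codebook approximate the output of a classical-quantum channel faster than a random one? We settle this question for the least favourable input distribution. For every non-constant channel with a finite input alphabet and a finite-dimensional output, and at every rate, we give a single-letter formula for the exponent of the trace distance attained by the best codebook. Up to a critical rate, the sandwiched R\'enyi exponent of Cheng and Gao is optimal. Beyond that rate it is strictly suboptimal, and the true exponent is governed by the spectrum of a Gram matrix of the output states. We also solve the problem when inputs and codewords have a fixed rational composition, where the sandwiched Augustin information appears. A version for weighted codebooks gives the exact exponent for approximating fully separable states by short mixtures of product states. For pure-state channels, below a smaller critical rate, the converse holds already for the uniform input on a type class.
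\end{abstract}
\maketitle

\section{Introduction}

Let $x\mapsto\rho_x$ be a classical-quantum (c-q) channel with a finite input alphabet $\cX$ and a finite-dimensional output. Write $\rho_{x^n}=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$. An input distribution $\mu$ on a set $\cA\subseteq\cX^n$ produces the state $\rho_\mu=\sum_{x\in\cA}\mu(x)\rho_x$. In soft covering, one imitates this state by sending a uniformly chosen word from a codebook of size $M$. We study the error of the best codebook for the least favourable input,
\begin{equation}
\varepsilon(\cA,M):=\max_{\mu}\ \min_{x(1),\dots,x(M)\in\cA}\ \frac12\Big\|\rho_\mu-\frac1M\sum_{i=1}^M\rho_{x(i)}\Big\|_1 .
\end{equation}
This is the resolvability criterion of Han and Verd\'u \cite{HV}. We write $\ew(\cA,M)$ for the same quantity when the $M$ codewords may carry arbitrary probabilities.

The threshold rate for $\cA=\cX^n$ is the Holevo capacity \cite{HCG}, and it can be attained deterministically \cite{TW}. The quantum theory of exponents has concentrated on random codebooks. Cheng and Gao \cite{CG} proved that these achieve exponents given by the sandwiched R\'enyi and Augustin informations of orders $\alpha\in(1,2)$. Cheng, Gao, Li and Qiu \cite{CGLQ} showed that the R\'enyi exponent is exact for the i.i.d.\ ensemble, extending the classical theorem of Yagli and Cuff \cite{YC}. An ensemble converse, however, does not limit designed codebooks. For classical channels and an i.i.d.\ target, He, Pradhan and Winter \cite{HPW} showed that designed codebooks can be better. They obtained exact exponents for noiseless channels and separate upper and lower bounds for noisy ones.

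Our answer is expressed through a continuation of the two informations in \cite{CG}. For $0\le s\le\frac12$, let $J_s$ and $\breve J_s$ be the sandwiched R\'enyi and Augustin informations of order $1/(1-s)$. For $s\ge\frac12$, let
\begin{equation}\label{eq:J}
J_s(q):=\inf_\sigma\log\Tr G_{q,\sigma}^{1/(2s)},\qquad
\breve J_s(p):=\inf_q\Big\{J_s(q)+\frac1{2s}D(p\|q)\Big\}.
\end{equation}
Here $p,q$ are distributions on $\cX$, $\sigma$ runs over faithful output states, and
\[
G_{q,\sigma}(x,x'):=\sqrt{q(x)q(x')}\,\Tr\big[\rho_x\sigma^{-1/2}\rho_{x'}\sigma^{-1/2}\big].
\]
The two definitions agree at $s=\frac12$. Put $C_s:=\sup_qJ_s(q)$, and let $T_p^n$ be the type class of $p$.

\begin{theo}[Reliability function]\label{theo:main}
Let $R>0$ and $M_n=\lceil e^{nR}\rceil$.
\begin{enumerate}
\item[(i)] If the channel is not constant, then
\[
\lim_{n\to\infty}-\frac1n\log\varepsilon(\cX^n,M_n)=\max_{0\le s\le1}s\,(R-C_s).
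\]
\item[(ii)] If $p$ is rational and the channel is not constant on its support, then, along the $n$ for which $np$ is integral,
\[
\lim_{n\to\infty}-\frac1n\log\varepsilon(T_p^n,M_n)=\max_{0\le s\le1}s\,\big(R-\breve J_s(p)\big).
\]
\item[(iii)] Both statements hold for $\ew$ with $\sup_{s\ge0}$ in place of $\max_{0\le s\le1}$, provided that
\[
R<R_\infty:=\sup_n\tfrac1n\log\dim\operatorname{span}\{\rho_x:x\in\cA_n\},
\]
where $\cA_n=\cX^n$ or $T_p^n$, respectively.
\end{enumerate}
\end{theo}

For $R>R_\infty$, Carath\'eodory's theorem gives $\ew=0$.

Restricting the maxima to $s\le\frac12$ gives the exponents of \cite{CG}, with the first one taken at the worst prior. We show that these are optimal exactly up to a critical rate. For constant composition, the critical rate is the Holevo information of a purified, tilted ensemble (Proposition~\ref{prop:critical}). We also find how well every fully separable state can be approximated by $e^{nR}$ pure product states (Corollary~\ref{coro:sep}).

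The achievability half of Theorem~\ref{theo:main} applies to each input. In particular, above the critical rate it improves on \cite{CG} for the uniform input on $T_p^n$. The converse uses an input that depends on $n$ and $R$. We extend it to the uniform input only for pure-state channels below a smaller critical rate (Proposition~\ref{prop:pure}).

Both halves rest on one determinant attached to a family of states. It is a trace-norm version of the determinant bound of Lov\'asz, Spencer and Vesztergombi \cite{LSV}; see \cite{DNTT} for volume bounds in general norms. Our codebooks combine iterated rounding in the manner of Beck and Fiala \cite{BF} with a triangular-matrix argument from the theory of $s$-numbers \cite{Pie}. The idea of counting codebooks comes from \cite{HV,AW}. The single-letter evaluation uses complex interpolation, as in \cite{CG}, and a change of measure of the kind used by Mosonyi and Ogawa \cite{MO17,MO21}. For $s>\frac12$ the natural single-copy observables violate the required operator constraint. We repair them on many copies by a spectral truncation.

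Section~\ref{sec:notation} introduces the determinant. Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converse. Section~\ref{sec:compare} draws consequences, and Section~\ref{sec:concl} concludes. The Appendix states the standard facts (A1)--(A5) that we use.

\section{Notation and Information Quantities}\label{sec:notation}

Logarithms are natural, $H(\cdot)$ is the von Neumann entropy, and $\|\cdot\|_t$ is the Schatten (quasi-)norm for $t>0$. Infima over $\sigma$ range over faithful states. For $0<s\le\frac12$ and $\alpha=1/(1-s)$, the informations of \cite{CG} read
\[
sJ_s(p)=\inf_\sigma\frac1\alpha\log\sum_xp(x)\|\sigma^{-s/2}\rho_x\sigma^{-s/2}\|_\alpha^\alpha,\qquad
s\breve J_s(p)=\inf_\sigma\sum_xp(x)\log\|\sigma^{-s/2}\rho_x\sigma^{-s/2}\|_\alpha .
\]
At $s=0$ both informations are the mutual information. We have $\breve J_s\le J_s$ for all $s$, by Jensen's inequality or by taking $q=p$ in \eqref{eq:J}.

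Regard the Hermitian operators as a real Hilbert space with inner product $\Tr[XY]$. Let $V_{q,\sigma}$ be the linear map from $\mathbb R^{\cX}$ into this space given by
\[
V_{q,\sigma}e_x=\sqrt{q(x)}\,\sigma^{-1/4}\rho_x\sigma^{-1/4}.
\]
Its Gram matrix is $G_{q,\sigma}$, so $sJ_s(q)=\inf_\sigma\log\|V_{q,\sigma}\|_{1/s}$ for $s\ge\frac12$. When $\sigma=\rho_q$, the second singular value of this map is Beigi's maximal correlation \cite{Bei}.

In one-shot statements, $\cA$ is any set indexing $N\ge2$ states $\rho_x$ on $\mathbb C^d$. A \emph{test family} is a finite tuple $Z=(Z_j)$ of Hermitian operators with $\sum_jZ_j^2\le\one$. Define
\[
\Delta_m(\cA):=\max\Big\{\big|\det(\Tr[\rho_{x_i}Z_j])_{i,j\le m}\big|^{1/m}:\ x_1,\dots,x_m\in\cA,\ (Z_j)_{j\le m}\text{ a test family}\Big\}.
\]
Each row of the matrix has Euclidean norm at most one, so $\Delta_m\le\Delta_1=1$. Also, $\Delta_m>0$ exactly when the states span a space of dimension at least $m$. Tensor products of test families are test families, whence
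\begin{equation}\label{eq:super}
\Delta_{mm'}(\cA\times\cA')\ge\Delta_m(\cA)\,\Delta_{m'}(\cA').
\end{equation}
For $s\ge0$ we set $\beta:=2/(1+2s)$ throughout, and
\[
A_{\mu,Z}:=\big(\sqrt{\mu(x)}\,\Tr[\rho_xZ_j]\big)_{x,j},\qquad
\Gamma_s(\cA):=\sup_{\mu,Z}\|A_{\mu,Z}\|_\beta .
\]

\begin{lemm}\label{lemm:compare}
For $s\ge0$,
\[
\max_mm^s\Delta_m\le\Gamma_s\le\sqrt e\,(1+\log N)^{1/\beta}\max_mm^s\Delta_m .
\]
\end{lemm}

\begin{proof}
Take $\mu$ uniform on words attaining $\Delta_m>0$, with the corresponding $Z$. The arithmetic-geometric mean inequality for singular values gives $\|A_{\mu,Z}\|_\beta\ge m^{1/\beta-1/2}\Delta_m=m^s\Delta_m$.

Conversely, let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of some $A_{\mu,Z}$. A real orthogonal transformation of $(Z_j)$ preserves $\sum_jZ_j^2$. We may thus assume that the columns are orthogonal with norms $\lambda_j$. The Cauchy--Binet formula for the first $m$ columns gives
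\[
\lambda_m^{2m}\le\sum_{|S|=m}\Delta_m^{2m}\prod_{x\in S}\mu(x)\le\frac{\Delta_m^{2m}}{m!}.
\]
Hence $\lambda_m\le\sqrt e\,m^{-1/\beta}\max_kk^s\Delta_k$. Sum the $\beta$-th powers over $m\le N$.
\end{proof}

Now let $\cA_n$ be $\cX^n$ or $T_p^n$. In the second case, $n$ runs over the multiples of the least common denominator $n_0$ of $p$. Both sequences are closed under concatenation. By \eqref{eq:super}, Fekete's lemma and Lemma~\ref{lemm:compare},
\begin{equation}\label{eq:gamma}
\gamma(s):=\lim_n\frac1n\log\Gamma_s(\cA_n)=\sup_{n,m}\frac1n\log\big(m^s\Delta_m(\cA_n)\big).
\end{equation}
This is a finite, continuous, convex function on $[0,\infty)$ with $\gamma(0)=0$. We write $\gamma_\cX$ and $\gamma_p$ for the two cases.

\section{Achievability}\label{sec:ach}

\begin{theo}[One-shot achievability]\label{theo:ach}
For $M\ge4$,
\begin{align*}
\ew(\cA,M)&\le7^{s+1}(\log_2N)\,M^{-s}\,\Gamma_s(\cA)\qquad(s\ge0),\\
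\varepsilon(\cA,M)&\le50\,(\log_2N)\,M^{-s}\,\Gamma_s(\cA)\qquad(0\le s\le1).
\end{align*}
\end{theo}

The proof moves probability mass only in directions that the channel nearly annihilates. The next lemma supplies many such directions.

\begin{lemm}\label{lemm:subspace}
Let $x_1,\dots,x_m\in\cA$ and $1\le k\le m$. There is a subspace $E\subseteq\mathbb R^m$ of codimension at most $k$ such that every $a\in E$ satisfies
\[
\sum_ia_i=0,\qquad\Big\|\sum_ia_i\rho_{x_i}\Big\|_1\le\sqrt{em}\,\Delta_k\,\|a\|_2 .
\]
\end{lemm}

\begin{proof}
Write $X(a)=\sum_ia_i\rho_{x_i}$ and $E_1=\mathbb R^m$. For $l=1,\dots,k$, let $a^l$ be a unit vector of $E_l$ maximizing $\|X(a)\|_1$, and call the maximum $\theta_l$. Choose a Hermitian contraction $S_l$ with $\Tr[X(a^l)S_l]=\theta_l$, and put
\[
E_{l+1}=\{a\in E_l:\Tr[X(a)S_l]=0\}.
\]
The matrix $(\Tr[X(a^l)S_j])_{l,j\le k}$ is triangular with diagonal $\theta_1\ge\dots\ge\theta_k$. It equals $\sqrt k\,UB$, where $U$ has rows $a^l$ and $B_{ij}=\Tr[\rho_{x_i}S_j]/\sqrt k$.

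Since $(S_j/\sqrt k)_{j\le k}$ is a test family, each $k\times k$ minor of $B$ is at most $\Delta_k^k$ in modulus. The Cauchy--Binet formula and the Cauchy--Schwarz and Hadamard inequalities yield
\[
\theta_k^k\le k^{k/2}\det(UU^{\mathsf T})^{1/2}\binom mk^{1/2}\Delta_k^k\le(em)^{k/2}\Delta_k^k .
\]
Take $E=E_k\cap\{a:\sum_ia_i=0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:ach}]
Consider the intersection of a translate of $E$ with a box. At an extreme point, at most $k$ coordinates lie strictly between their bounds. Otherwise one could move both ways within $E$ using only those coordinates. We use this observation twice.

\emph{Reducing the support.} Suppose $\mu$ has $m>M$ atoms, and take $k=\lfloor m/4\rfloor\ge m/7$. Replace $\mu$ by an extreme point of
\[
\{\nu\in\mu+E:\ \max(0,\mu_i-8/m)\le\nu_i\le\mu_i+8/m\text{ for all }i\}.
\]
This is a probability vector. At most $m/8$ of its coordinates are at the upper bound, since each of those exceeds $8/m$. At most $m/8$ are at a positive lower bound, since there $\mu_i>8/m$. So $\nu$ has at most $m/2$ atoms. Moreover,
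\[
\|\rho_\nu-\rho_\mu\|_1\le8\sqrt e\,\Delta_k\le8\sqrt e\,(7/M)^s\,\Gamma_s .
\]
After at most $\log_2N$ steps, no more than $M$ atoms remain. This proves the first bound, because $4\sqrt e<7$.

\emph{Rounding the weights.} Let $\nu$ be the resulting distribution, and suppose $M\nu$ has $m\le M$ non-integer coordinates. As the coordinates sum to $M$, either $m=0$ or $m\ge2$. In the second case take $k=\lfloor m/2\rfloor\ge m/3$. Move the non-integer coordinates along $E$ to an extreme point of the unit box with integer corners that contains them. At most $m/2$ non-integer coordinates remain. For $s\le1$, the output changes in trace norm by at most
\[
\sqrt e\,m\Delta_k/M\le3\sqrt e\,M^{-s}\Gamma_s .
\]
After at most $\log_2N$ steps $M\nu$ is integral, so $\nu$ is the empirical distribution of a codebook. The second bound follows from $(28+\frac32)\sqrt e<50$.
\end{proof}

It remains to bound $\Gamma_s$ by information quantities.

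\begin{lemm}\label{lemm:inter}
For every distribution $\mu$ on $\cA$, test family $Z$ and faithful state $\sigma$,
\[
\|A_{\mu,Z}\|_\beta\le
\begin{cases}
\max_{x\in\cA}\|\sigma^{-s/2}\rho_x\sigma^{-s/2}\|_{1/(1-s)},&0\le s\le\frac12,\\[2pt]
\|V_{\mu,\sigma}\|_{1/s},&s\ge\frac12 .
\end{cases}
\]
\end{lemm}

\begin{proof}
The map $U:e_j\mapsto\sigma^{1/4}Z_j\sigma^{1/4}$ satisfies
\[
\|U\|_2^2=\sum_j\Tr[\sigma^{1/2}Z_j\sigma^{1/2}Z_j]\le\sum_j\Tr[\sigma Z_j^2]\le1 .
\]
Since $A_{\mu,Z}=V_{\mu,\sigma}^*U$ and $1/\beta=s+\frac12$, H\"older's inequality gives the second case.

For the first case, consider the analytic family of linear maps
\[
\Theta_z:(Y_x)_{x\in\cA}\mapsto\big(\sqrt{\mu(x)}\,\Tr[\sigma^{z/4}Y_x\sigma^{z/4}Z_j]\big)_{x,j},\qquad0\le\operatorname{Re}z\le1 .
\]
Imaginary powers of $\sigma$ can be absorbed into $Y_x$. For unit vectors $u,v$ we have $\sum_j|\langle v|Z_j|u\rangle|^2\le\sum_j\|Z_ju\|^2\le1$. Hence $\Theta_z$ is a contraction from $\ell_\infty(S_1)$ to $S_2$ when $\operatorname{Re}z=0$. The factorization through $U$ shows that it is a contraction from $\ell_\infty(S_2)$ to $S_1$ when $\operatorname{Re}z=1$. By (A2), $\Theta_{2s}$ is a contraction from $\ell_\infty(S_{1/(1-s)})$ to $S_\beta$. Apply it to $Y_x=\sigma^{-s/2}\rho_x\sigma^{-s/2}$.
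\end{proof}

\subsection{Constant Composition Inputs}

\begin{prop}\label{prop:ub-cc}
For $s\ge0$ and every $n$-type $p$,
\[
\Gamma_s(T_p^n)\le(n+1)^{|\cX|/2}e^{ns\breve J_s(p)} .
\]
\end{prop}

\begin{proof}
Use Lemma~\ref{lemm:inter} with $\sigma^{\otimes n}$. For $s\le\frac12$, the norm there is the same for all words of type $p$, and the claim follows by optimizing $\sigma$.

For $s\ge\frac12$, put $v_{x^n}=\bigotimes_i\sigma^{-1/4}\rho_{x_i}\sigma^{-1/4}$. The function
\[
\mu\mapsto\|V_{\mu,\sigma^{\otimes n}}\|_{1/s}^{1/s}=\Tr\Big(\sum_{x^n}\mu(x^n)|v_{x^n}\rangle\langle v_{x^n}|\Big)^{1/(2s)}
\]
is monotone and concave by (A1), and it is invariant under permutations of the positions. On $T_p^n$ it is therefore largest at the uniform distribution. By (A5), that distribution is at most $(n+1)^{|\cX|}e^{nD(p\|q)}q^{\otimes n}$. Thus
\begin{equation}\label{eq:ub}
\Gamma_s(T_p^n)\le(n+1)^{|\cX|/2}\,e^{nD(p\|q)/2}\,\|V_{q,\sigma}\|_{1/s}^n
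\end{equation}
for all $q$ and $\sigma$. Optimize over both.
\end{proof}

\subsection{Unconstrained Inputs}

\begin{prop}\label{prop:ub-all}
For $s\ge0$, we have $\gamma_\cX(s)\le sC_s$.
\end{prop}

\begin{proof}
Split the rows of $A_{\mu,Z}$ by type. The block of type $p$ has quasi-norm at most $\Gamma_s(T_p^n)$, and there are polynomially many blocks. Combine (A1) with Proposition~\ref{prop:ub-cc} and $\breve J_s\le C_s$.
\end{proof}

\section{Converse}\label{sec:conv}

\begin{theo}[One-shot converse]\label{theo:conv}
Suppose $\Delta_m(\cA)>0$, and put $\eta=\Delta_m(\cA)/(16\sqrt{\log2d})$. Let $\kappa\ge1$ and let $L\ge2$ be an integer with
\begin{equation}\label{eq:count}
(8\kappa NL/\eta)^L<2^m .
\end{equation}
\begin{enumerate}
\item[(a)] For $M\le L$, we have $\ew(\cA,M)\ge\eta/4$.
\item[(b)] Suppose also that there are $y\in\cA$ and a Hermitian $O$ with $\|O\|_\infty\le\kappa$, $\Tr[\rho_yO]=0$, and $\Tr[\rho_xO]\ge1$ whenever $\rho_x\ne\rho_y$. Then for every $M$,
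\[
\varepsilon(\cA,M)\ge\frac\eta4\min\Big\{1,\frac L{4\kappa M}\Big\}.
\]
\end{enumerate}
\end{theo}

\begin{proof}
Let $x_1,\dots,x_m$ and $Z$ attain $\Delta_m$, and define $\Phi(X)=(\Tr[XZ_j])_{j\le m}$. The image under $\Phi$ of
\[
\Sigma=\{u\rho_\nu:\ 0\le u\le1,\ \nu\text{ a distribution on }\cA\}
\]
contains a simplex of volume $\Delta_m^m/m!\ge(\Delta_m/m)^m$. The image $K$ of the Hermitian trace-norm unit ball has support function $g\mapsto\|\sum_jg_jZ_j\|_\infty$. By (A3),
\[
\vol(K)^{1/m}\le\frac{\pi\sqrt{2e\log2d}}m\le\frac{8\sqrt{\log2d}}m .
\]
Covering $\Sigma$ by trace-norm balls of radius $\eta$ therefore takes at least $2^m$ balls.

Call $b\in\mathbb R^\cA$ \emph{short} if it has at most $L$ nonzero entries, each of modulus at most $2\kappa$. We claim that some distribution $\nu$ satisfies
\begin{equation}\label{eq:hard}
\Big\|\rho_\nu-\sum_xb_x\rho_x\Big\|_1>\frac\eta2\qquad\text{for all short }b .
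\end{equation}
If not, every element of $\Sigma$ is within $\eta/2$ of a short combination. Rounding the coefficients to the nearest multiples of $\eta/L$ costs at most another $\eta/2$. This covers $\Sigma$ with at most $(8\kappa NL/\eta)^L$ balls, contradicting \eqref{eq:count}. Part (a) follows from \eqref{eq:hard}.

For (b), put $t=\min\{1,L/(4\kappa M)\}$ and $\mu=(1-t)\delta_y+t\nu$. Suppose a codebook with empirical distribution $\pi$ satisfies $\|\rho_\mu-\rho_\pi\|_1\le t\eta/2$. Replace every codeword whose state is $\rho_y$ by $y$. Then
\[
1-\pi(y)\le\Tr[\rho_\pi O]\le\kappa t+\kappa t\eta/2\le2\kappa t .
\]
So at most $L/2$ codewords differ from $y$. The vector $b=(\pi-(1-t)\delta_y)/t$ has entry sum one, and its entries outside $y$ are nonnegative with sum at most $2\kappa$. Hence $b$ is short. Since $\rho_\mu-\rho_\pi=t(\rho_\nu-\sum_xb_x\rho_x)$, this contradicts \eqref{eq:hard}.
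\end{proof}

Supermultiplicativity lets us apply this bound at every rate, with no differentiability assumption.

\begin{lemm}\label{lemm:convex}
Let $a_{n,m}\in[0,1]$, for $n\in n_0\mathbb N$ and $m\in\mathbb N$, satisfy $a_{n,1}>0$ and $a_{n+n',mm'}\ge a_{n,m}a_{n',m'}$. Put
\[
g(s)=\sup_{n,m}\tfrac1n\log(m^sa_{n,m}),\qquad g^*(r)=\sup_{s\ge0}\{sr-g(s)\}.
\]
If $g^*$ is finite at some point larger than $r$, then for every $\delta>0$ and all large $n$ there is $m\ge e^{nr}$ with $a_{n,m}\ge e^{-n(g^*(r)+\delta)}$.
\end{lemm}

\begin{proof}
Let $\mathcal K$ be the closure of the set of pairs $(r,u)$ such that $r\le\frac1n\log m$ and $u\ge-\frac1n\log a_{n,m}$ for some $n,m$. Supermultiplicativity makes $\mathcal K$ convex. The supremum of $sr-u$ over $\mathcal K$ is $g(s)$ for $s\ge0$ and is infinite for $s<0$. By the Fenchel--Moreau theorem, $\mathcal K$ is the epigraph of $g^*$.

Under the hypothesis, $g^*$ is continuous at $r$. So there are $n_1,m_1$ with $m_1>e^{n_1r}$ and $a_{n_1,m_1}>e^{-n_1(g^*(r)+\delta)}$. Take $m=m_1^{\lfloor n/n_1\rfloor}$. The leftover block costs only a constant factor.
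\end{proof}

\begin{prop}\label{prop:exponent}
Under the hypotheses of Theorem~\ref{theo:main}, the exponent of $\varepsilon(\cA_n,M_n)$ is $\max_{0\le s\le1}\{sR-\gamma(s)\}$. For $R<R_\infty$, the exponent of $\ew(\cA_n,M_n)$ is $\gamma^*(R)=\sup_{s\ge0}\{sR-\gamma(s)\}$.
\end{prop}

\begin{proof}
Achievability follows from Theorem~\ref{theo:ach} and \eqref{eq:gamma}.

For the converse, let $y^n\in\cA_n$ maximize $\sum_i\|\rho_{y_i}\|_2^2$. Let $O=c\sum_i(\|\rho_{y_i}\|_2^2\one-\rho_{y_i})$, where the $i$-th term acts on the $i$-th system. Then $\Tr[\rho_{y^n}O]=0$, and for $x^n\in\cA_n$,
\[
\Tr[\rho_{x^n}O]\ge\frac c2\sum_i\|\rho_{x_i}-\rho_{y_i}\|_2^2 .
\]
With $c$ depending only on the channel, the hypothesis of Theorem~\ref{theo:conv}(b) holds for $\kappa=cn$.

Apply Lemma~\ref{lemm:convex} to $a_{n,m}=\Delta_m(\cA_n)$. Here $\gamma^*$ vanishes for $r\le0$, is finite for $r<R_\infty$, and is infinite for $r>R_\infty$. Moreover $R_\infty>0$, because $\cA_n$ contains two words with different states.

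Fix $0<r<R_\infty$ and $\delta>0$, take $m$ from the lemma, and let $L=\lfloor e^{nr-\sqrt n}\rfloor$. Condition \eqref{eq:count} holds for large $n$, since the logarithm of its base is polynomially bounded in $n$. Theorem~\ref{theo:conv}(a), with $r\downarrow R$ and $\delta\downarrow0$, proves the weighted statement. Part (b) gives
\[
\limsup_n-\frac1n\log\varepsilon(\cA_n,M_n)\le\inf_{0<r<R_\infty}\{\gamma^*(r)+(R-r)_+\}.
\]
As $\gamma^*$ is nondecreasing, lower semicontinuous, and continuous at $0$, the infimum may be taken over all real $r$. Since $(R-r)_+=\max_{0\le s\le1}s(R-r)$, Fenchel duality turns it into $\max_{0\le s\le1}\{sR-\gamma(s)\}$.
\end{proof}

We now show that Propositions~\ref{prop:ub-cc} and~\ref{prop:ub-all} are tight. In doing so, we restrict the alphabet to the support of the given distribution and the Hilbert space to the support of its output. This cannot decrease the infima defining $J_s$ and $\breve J_s$.

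We need one variation of a faithful state $\sigma$. For $b>0$ and Hermitian $W$, write the polar decomposition $e^{tW}\sigma^{-b/2}=U_tg_t$, and let $\sigma_t=g_t^{-2/b}/\Tr g_t^{-2/b}$. Then for all $\rho$,
\begin{equation}\label{eq:vary}
\sigma_t^{-b/2}\rho\,\sigma_t^{-b/2}=c_t\,U_t^*e^{tW}\sigma^{-b/2}\rho\,\sigma^{-b/2}e^{tW}U_t ,
\end{equation}
where
\[
c_t=\Big(\Tr\big[(\sigma^{b/2}e^{-2tW}\sigma^{b/2})^{1/b}\big]\Big)^b=1-2t\Tr[\sigma W]+O(t^2).
\]

\subsection{Slopes Below One Half}

\begin{prop}\label{prop:low}
For $0<s<\frac12$ and rational $p$, we have $\gamma_p(s)\ge s\breve J_s(p)$. Moreover, $\gamma_\cX(s)\ge sC_s$.
\end{prop}

\begin{proof}
Put $\alpha=1/(1-s)$ and $z_x=\|\sigma^{-s/2}\rho_x\sigma^{-s/2}\|_\alpha$. Each $z_x$ is at least one by H\"older's inequality, and $\max_xz_x\to\infty$ as $\sigma$ becomes singular. So $\sum_xp(x)\log z_x$ has a faithful minimizer $\sigma$. Define the states
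\[
\tau_x=(\sigma^{-s/2}\rho_x\sigma^{-s/2}/z_x)^\alpha,\qquad\text{so that}\qquad\rho_x=z_x\,\sigma^{s/2}\tau_x^{1-s}\sigma^{s/2}.
\]
Differentiating along \eqref{eq:vary} with $b=s$ gives the fixed-point equation $\sum_xp(x)\tau_x=\sigma$, known from \cite{MO21}.

Let $h=H(\sigma)$, $h'=\sum_xp(x)H(\tau_x)$ and $\delta>0$. Apply (A4) to the channel $x\mapsto\tau_x$. It gives $m\ge e^{n(h-h'-\delta)}$ words $x(j)\in T_p^n$ and a measurement $(D_j)$ with $\min_j\Tr[\tau_{x(j)}D_j]\to1$.

Let $P$ be the spectral projection of $\sigma^{\otimes n}$ for eigenvalues at least $e^{-n(h+\delta)}$. Let $P_j$ be that of $\tau_{x(j)}$ for eigenvalues at most $e^{-n(h'-\delta)}$. By the fixed-point equation and Chebyshev's inequality, both $\Tr[\tau_{x(j)}P]$ and $\Tr[\tau_{x(j)}P_j]$ tend to one uniformly in $j$. Hence $\Tr[\tau_{x(j)}P_jPD_jP]\ge\frac12$ for large $n$.

The operator $K=e^{-ns(h+\delta)/2}P(\sigma^{\otimes n})^{-s/2}$ is a positive contraction, so $Z_j=KD_jK$ is a test family. Using $\tau_{x(j)}^{1-s}\ge e^{ns(h'-\delta)}\tau_{x(j)}P_j$, we get
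\[
\Tr[\rho_{x(j)}Z_j]\ge e^{ns(\breve J_s(p)-h-\delta)}\Tr[\tau_{x(j)}^{1-s}PD_jP]\ge\tfrac12e^{ns(\breve J_s(p)-h+h'-2\delta)} .
\]
Let $\mu$ be uniform on the code. Since $\beta\ge1$, the norm $\|A_{\mu,Z}\|_\beta$ dominates the $\ell_\beta$ norm of the diagonal. Therefore
\[
\Gamma_s(T_p^n)\ge m^s\min_j\Tr[\rho_{x(j)}Z_j]\ge\tfrac12e^{ns(\breve J_s(p)-3\delta)},
\]
which proves the first claim.

For the second, use $\gamma_\cX\ge\gamma_p$ and the equality $\sup_p\breve J_s(p)=C_s$ of the Augustin and R\'enyi capacities \cite{MO17}. Rational $p$ suffice, because $\breve J_s$ is concave and hence continuous inside each face of the simplex.
\end{proof}

\subsection{Slopes Above One Half}

Fix $s\ge\frac12$. Write the singular value decomposition of $V=V_{q,\sigma}$ as $Vu_k=\lambda_kF_k$. Here $\lambda_k>0$, the $u_k$ are orthonormal vectors, and the $F_k$ are orthonormal Hermitian operators. Let $w_k=(\lambda_k/\|V\|_{1/s})^{1/s}$, which is a probability vector.

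Along \eqref{eq:vary} with $b=\frac12$, the kernel of $V$ is fixed. So $\log\|V\|_{1/s}$ is differentiable there, with derivative $2\Tr[W\sum_kw_kF_k^2]-2\Tr[W\sigma]$ at $t=0$. Every faithful minimizer $\sigma$ therefore satisfies
\begin{equation}\label{eq:stationary}
\sum_kw_kF_k^2=\sigma .
\end{equation}
For commuting states, \eqref{eq:stationary} says that the operators $\sqrt{w_k}\,\sigma^{-1/4}F_k\sigma^{-1/4}$ form a test family. In general they do not, but their tensor powers can be repaired.

\begin{lemm}\label{lemm:trunc}
If \eqref{eq:stationary} holds, there are test families $Z$ on $n$ systems with
\[
\|A_{q^{\otimes n},Z}\|_\beta\ge\|V\|_{1/s}^n\,e^{-o(n)} .
\]
\end{lemm}

\begin{proof}
For a string $\bk$ of length $n$, let $F_\bk,u_\bk,w_\bk,\lambda_\bk$ denote the corresponding products. Write $\sigma_n=\sigma^{\otimes n}=\sum_aaP_a$. The number $v$ of distinct eigenvalues $a$ is polynomial in $n$. Put $\ell=n^{2/3}$ and $c=e^{-\ell/4}/v$, and define
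\[
\Pi(F)=\sum_{|\log(a/b)|\le\ell}P_aFP_b,\qquad Z_\bk=c\sqrt{w_\bk}\,\sigma_n^{-1/4}\Pi(F_\bk)\sigma_n^{-1/4}.
\]
The map $\Pi$ is an orthogonal projection on the Hermitian operators. The operator Cauchy--Schwarz inequality, applied to at most $v^2$ terms, gives
\[
Z_\bk^2\le c^2v^2w_\bk\sum_{|\log(a/b)|\le\ell}(ab)^{-1/2}P_bF_\bk P_aF_\bk P_b\le w_\bk\sum_bb^{-1}P_bF_\bk^2P_b .
\]
Since $\sum_\bk w_\bk F_\bk^2=\sigma_n$, the $Z_\bk$ form a test family.

Let $Y_{\bl\bk}=\langle F_\bl,\Pi F_\bk\rangle$. Then $0\le Y\le\one$, and $A=A_{q^{\otimes n},Z}$ satisfies
\begin{equation}\label{eq:entries}
\langle u_\bl,Ae_\bk\rangle=c\,\lambda_\bl Y_{\bl\bk}\sqrt{w_\bk}.
\end{equation}
Let $\sigma_i$ and $|i\rangle$ be the eigenvalues and eigenvectors of $\sigma$. Let $\xi=\log(\sigma_i/\sigma_j)$, where $(i,j)$ has probability $\sum_kw_k|\langle i|F_k|j\rangle|^2$. The $F_k$ are Hermitian, so $\xi$ is symmetric and has mean zero. For independent copies of $\xi$,
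\[
\sum_\bk w_\bk Y_{\bk\bk}=\Pr\{|\xi_1+\dots+\xi_n|\le\ell\}\to1 .
\]
Some type class $\mathcal T$ of strings $\bk$ thus contributes at least $e^{-o(n)}$ to this sum. On $\mathcal T$, the weight $w_\bk$ is a constant $w$, and $\lambda_\bk=\|V\|_{1/s}^nw^s$. Compress \eqref{eq:entries} to $\mathcal T\times\mathcal T$. Because $\beta\le1$ and $(s+\frac12)\beta=1$,
\[
\|A\|_\beta^\beta\ge\big(c\|V\|_{1/s}^n\big)^\beta\,w\Tr Y_{\mathcal T}^\beta\ge\big(c\|V\|_{1/s}^n\big)^\beta\,w\Tr Y_{\mathcal T}\ge\|V\|_{1/s}^{n\beta}\,e^{-o(n)} .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:high}
For $s\ge\frac12$, we have $\gamma_\cX(s)\ge sC_s$, and $\gamma_p(s)\ge s\breve J_s(p)$ for rational $p$.
\end{prop}

\begin{proof}
We have
\[
\|V_{q,\sigma}\|_{1/s}\ge\|V_{q,\sigma}\|_2\ge\|\sigma^{-1/4}\rho_q\sigma^{-1/4}\|_2\ge\max\{1,\ \lambda_{\min}(\rho_q)\|\sigma^{-1/2}\|_\infty\}.
\]
So for fixed $q$ there is a faithful minimizer $\sigma$. Lemma~\ref{lemm:trunc} gives $\gamma_\cX(s)\ge sJ_s(q)$, which is the first claim.

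The same estimate shows that
\begin{equation}\label{eq:f}
f_s(q,\sigma)=\log\|V_{q,\sigma}\|_{1/s}+\tfrac12D(p\|q)
\end{equation}
has compact sublevel sets among strictly positive pairs $(q,\sigma)$. Take a minimizing pair, and apply Lemma~\ref{lemm:trunc} to it. Split the rows of $A_{q^{\otimes n},Z}$ by type. By (A1), the block of some type $p_n$ still has quasi-norm at least $\|V_{q,\sigma}\|_{1/s}^ne^{-o(n)}$. Since $q^{\otimes n}(T_{p_n}^n)\le e^{-nD(p_n\|q)}$, normalizing this block gives
\begin{equation}\label{eq:pn}
\tfrac1n\log\Gamma_s(T_{p_n}^n)\ge\log\|V_{q,\sigma}\|_{1/s}+\tfrac12D(p_n\|q)-o(1).
\end{equation}

Let $p'$ be a limit point of $(p_n)$. Comparing \eqref{eq:pn} with \eqref{eq:ub} shows that $q$ minimizes
\[
q'\mapsto\log\|V_{q',\sigma}\|_{1/s}+\tfrac12D(p'\|q')
\]
on the open simplex. By construction, the same holds with $p$ in place of $p'$. The first term is differentiable, because the range of $V_{q',\sigma}$ does not depend on $q'$. Subtracting the two stationarity conditions shows that $(p'(x)-p(x))/q(x)$ is constant in $x$. Hence $p'=p$, and so $p_n\to p$.

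Now append one fixed suffix of length $o(n)$ to all words of type $p_n$, chosen so that the result has type $p$. Extend the test family by the identity on the suffix. Then \eqref{eq:pn} gives $\gamma_p(s)\ge f_s(q,\sigma)\ge s\breve J_s(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Propositions~\ref{prop:ub-cc}, \ref{prop:ub-all}, \ref{prop:low} and~\ref{prop:high} give
\begin{equation}\label{eq:single}
\gamma_\cX(s)=sC_s,\qquad\gamma_p(s)=s\breve J_s(p)\qquad(s\ge0).
\end{equation}
Substitute these into Proposition~\ref{prop:exponent}.
\end{proof}

\section{Comparison with Random Coding}\label{sec:compare}

\subsection{The Critical Rate}

Let $E(R)$ be the exponent in Theorem~\ref{theo:main}(i) or (ii). Let $E_{\mathrm r}(R)=\max_{0\le s\le1/2}\{sR-\gamma(s)\}$ be the corresponding random coding exponent of \cite{CG}. Denote the one-sided derivatives of $\gamma$ by $\gamma'_\pm$.

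\begin{prop}\label{prop:critical}
Put $R_*=\gamma'_+(\frac12)$. Then $E(R)=E_{\mathrm r}(R)$ for $R\le R_*$, and $E(R)>E_{\mathrm r}(R)$ for $R>R_*$. For constant composition,
\[
R_*=\min_\sigma H\Big(\sum_xp(x)\,|\sqrt{\tau_x}\rangle\langle\sqrt{\tau_x}|\Big),\qquad\tau_x\propto(\sigma^{-1/4}\rho_x\sigma^{-1/4})^2 .
\]
Here $\sigma$ ranges over the minimizers for the order-two Augustin information on the support of $\rho_p$, and $|\sqrt{\tau_x}\rangle$ is the canonical purification of the state $\tau_x$.
\end{prop}

\begin{proof}
The first assertion follows from concavity of $s\mapsto sR-\gamma(s)$.

For $s\in[\frac12,1]$, we have $\gamma_p(s)=\min f_s$ with $f_s$ as in \eqref{eq:f}. All minimizers lie in the compact set $\{f_{1/2}\le\gamma_p(1)\}$. The derivative $\partial_sf_s$ is the Shannon entropy of $(w_k)$, which is jointly continuous. By Danskin's theorem, $R_*$ is the least value of this entropy over the minimizers of $f_{1/2}$. At such a minimizer, $\sigma$ is optimal for the Augustin information and $q(x)\propto p(x)\|\sigma^{-1/4}\rho_x\sigma^{-1/4}\|_2^{-2}$. Thus $VV^*$ is proportional to $\sum_xp(x)|\sqrt{\tau_x}\rangle\langle\sqrt{\tau_x}|$.
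\end{proof}

\subsection{Fully Separable States}

\begin{coro}\label{coro:sep}
Let $d\ge2$ and $0<R<2\log d$. Let $\epsilon_n$ be the largest trace distance from a fully separable state on $(\mathbb C^d)^{\otimes n}$ to the set of mixtures of $\lceil e^{nR}\rceil$ pure product states. Then
\[
\lim_{n\to\infty}-\frac1n\log\epsilon_n=\sup_{s\ge0}s\,(R-c_s),\qquad
c_s=\begin{cases}\log d,&s\le\frac12,\\ \log\big(1+(d^2-1)(d+1)^{-1/(2s)}\big),&s\ge\frac12.\end{cases}
\]
\end{coro}

\begin{proof}
Take $\sigma=\one/d$. For the unitarily invariant measure on pure states, $VV^*$ has eigenvalue $1$ on the identity and eigenvalue $1/(d+1)$ on traceless operators. Lemma~\ref{lemm:inter} then gives $\Gamma_s(\cA)\le e^{nsc_s}$ for every finite family $\cA$ of pure product states. For $s\ge\frac12$ this uses averaging over local unitaries and the concavity in (A1). A fully separable state is a mixture of at most $d^{2n}$ pure product states, so Theorem~\ref{theo:ach} proves achievability.

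For the converse, let $\cX$ be a finite set of pure states containing an orthonormal basis and the support of a weighted $2$-design $q$. Such a design exists by Carath\'eodory's theorem, and it gives $R_\infty=2\log d$. The basis gives $\Delta_d(\cX)=1$, hence $\gamma_\cX(s)\ge s\log d$. The design has the same $VV^*$ as the invariant measure, and it satisfies \eqref{eq:stationary}. By Lemma~\ref{lemm:trunc} and the upper bound above, $\gamma_\cX(s)=sc_s$ for all $s$.

Enlarge $\cX^n$ by an $e^{-n^2}$-net of the pure product states. This does not decrease $\Delta_m$, and it keeps $\log N=O(n^3)$. The weighted converse in the proof of Proposition~\ref{prop:exponent} therefore applies to the enlarged family. Moving arbitrary product states to the net costs at most $e^{-n^2}$.
\end{proof}

For example, the channel that prepares the six Pauli eigenstates of a qubit has $C_s=c_s$ with $d=2$. Its reliability function is $(R-\log2)/2$ for $\log2\le R\le\frac12\log12$, and it is $R-\log(1+\sqrt3)$ for large $R$. A noiseless classical bit has the same sandwiched R\'enyi capacities of all orders $\alpha\ge1$. Yet its reliability function is $R-\log2$ for every $R\ge\log2$. The R\'enyi capacities of these orders therefore do not determine the answer.

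\subsection{A Fixed Target for Pure-State Channels}

Let $\breve\rho_n$ be the output of the uniform distribution on $T_p^n$. This is the constant composition target of \cite{CG}.

\begin{prop}\label{prop:pure}
In the setting of Theorem~\ref{theo:main}(ii), suppose that every $\rho_x$ is pure and that $0<R<(\gamma_p)'_-(\frac12)$. Then every state of rank at most $M_n$ has trace distance at least $e^{-nE_{\mathrm r}(R)-o(n)}$ from $\breve\rho_n$. Hence $E_{\mathrm r}(R)$ is the exponent of the best codebook for this target.
\end{prop}

\begin{proof}
Let $B_n=p^{\otimes n}(T_p^n)\,\breve\rho_n$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $a_{n,m}=m\lambda_m(B_n)$. Since $B_{n+n'}\ge B_n\otimes B_{n'}$, Lemma~\ref{lemm:convex} applies. Summing a harmonic series as in Lemma~\ref{lemm:compare}, and using (A5), gives
\[
g(s)=\lim_n\tfrac1n\log\|\breve\rho_n\|_{1/(1+s)} .
\]
By H\"older's inequality, $\|\breve\rho_n\|_{1/(1+s)}=\inf_\omega\Tr[\breve\rho_n\omega^{-s}]$ over faithful states $\omega$. The infimum is approached as $\omega$ tends to a multiple of $\breve\rho_n^{1/(1+s)}$, so $\omega$ may be taken permutation invariant. For such $\omega$, for $s\le\frac12$ and for every $x^n\in T_p^n$, purity gives
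\[
\Tr[\breve\rho_n\omega^{-s}]=\|\omega^{-s/2}\rho_{x^n}\omega^{-s/2}\|_{1/(1-s)} .
\]
Lemma~\ref{lemm:inter} and the choice $\omega=\sigma^{\otimes n}$ now yield
\[
\Gamma_s(T_p^n)\le\|\breve\rho_n\|_{1/(1+s)}\le e^{ns\breve J_s(p)} .
\]
By \eqref{eq:single}, $g=\gamma_p$ on $[0,\frac12]$. Since $g$ is convex, $g^*(r)=E_{\mathrm r}(r)$ for $r<(\gamma_p)'_-(\frac12)$.

Apply Lemma~\ref{lemm:convex} with $r$ slightly above $R$, so that $m\ge2M_n$ for large $n$. Testing the kernel of a state of rank at most $M_n$ shows that its trace distance from $\breve\rho_n$ is at least
\[
\sum_{l>M_n}\lambda_l(\breve\rho_n)\ge a_{n,m}/2 .
\]
Let $r\downarrow R$ and $\delta\downarrow0$. The matching codebooks are supplied by Theorem~\ref{theo:main}(ii).
\end{proof}

\section{Conclusions}\label{sec:concl}

For c-q channels with finite alphabets and finite-dimensional outputs, we have determined the trace-distance exponent of optimal soft covering against the least favourable input at every rate. The sandwiched informations describe the part of the curve with slope at most one half. The spectrum of $G_{q,\sigma}$ describes the rest. Equal weights cap the slope at one, whereas free weights do not.

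Two questions are not answered here. We do not determine the optimal exponent for a prescribed i.i.d.\ or uniform constant composition input, outside the setting of Proposition~\ref{prop:pure}. Also, our rounding procedure works on an exponentially long probability vector, so it does not give efficient encoders.

\section*{Appendix: Standard Inequalities}

\noindent\textbf{(A1) Schatten quasi-norms} \cite{McC,Bha}. For $t,u,v>0$ with $1/t=1/u+1/v$, one has $\|XY\|_t\le\|X\|_u\|Y\|_v$. The function $\|\cdot\|_t^{\min\{1,t\}}$ is subadditive. For $t\le1$, the map $X\mapsto\Tr X^t$ is monotone and concave on positive operators.

\smallskip
\noindent\textbf{(A2) Interpolation} \cite{BL,CJ}. Let $\Theta_z$ be a bounded analytic family of linear maps between finite-dimensional spaces, continuous on the closed strip $0\le\operatorname{Re}z\le1$. Suppose $\Theta_z:X_j\to Y_j$ is a contraction on $\operatorname{Re}z=j$ for $j=0,1$. Then $\Theta_\theta:[X_0,X_1]_\theta\to[Y_0,Y_1]_\theta$ is a contraction. For $1/t=(1-\theta)/t_0+\theta/t_1$, the Schatten classes satisfy $[S_{t_0},S_{t_1}]_\theta=S_t$ isometrically, and so do their finite $\ell_\infty$ sums.

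\smallskip
\noindent\textbf{(A3) Gaussian width.} Let $g$ be a standard Gaussian vector in $\mathbb R^m$. Urysohn's inequality \cite{Pis} states that a compact convex set $K$ satisfies
\[
\vol(K)^{1/m}\le\vol(B_2^m)^{1/m}\,\frac{\mathbb E\max_{y\in K}\langle g,y\rangle}{\mathbb E\|g\|_2}.
\]
Here $\vol(B_2^m)^{1/m}\le\sqrt{2\pi e/m}$ and $\mathbb E\|g\|_2\ge\sqrt{2m/\pi}$. For Hermitian $d\times d$ matrices with $\sum_jZ_j^2\le\one$, one has $\mathbb E\|\sum_jg_jZ_j\|_\infty\le\sqrt{2\log2d}$ \cite[Theorem 4.1.1]{Tro}.

\smallskip
\noindent\textbf{(A4) Channel coding} \cite{Win}. For a c-q channel $x\mapsto\tau_x$ and rational $p$, every rate below $H(\sum_xp(x)\tau_x)-\sum_xp(x)H(\tau_x)$ is achievable with codewords in $T_p^n$ and vanishing maximal error. To obtain the exact composition from a code with typical codewords, keep its most frequent type and pad.

\smallskip
\noindent\textbf{(A5) Types} \cite{CK}. There are at most $(n+1)^{|\cX|}$ types of length $n$, and for each such type $p$,
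\[
(n+1)^{-|\cX|}e^{-nD(p\|q)}\le q^{\otimes n}(T_p^n)\le e^{-nD(p\|q)} .
\]

\begin{thebibliography}{99}
\bibitem{AW} R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory} 48 (2002).
\bibitem{BF} J.~Beck and T.~Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.} 3 (1981).
\bibitem{Bei} S.~Beigi, ``A new quantum data processing inequality,'' \emph{J. Math. Phys.} 54 (2013).
\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om, \emph{Interpolation Spaces}, Springer, 1976.
\bibitem{Bha} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{CG} H.-C.~Cheng and L.~Gao, ``Error exponent and strong converse for quantum soft covering,'' arXiv:2202.10995.
\bibitem{CGLQ} H.-C.~Cheng, L.~Gao, S.-B.~Li and H.~Qiu, ``Exponential analysis for trace-distance errors in quantum information theory,'' arXiv:2611.34468.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory}, 2nd ed., Cambridge University Press, 2011.
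\bibitem{CJ} M.~Cwikel and S.~Janson, ``Interpolation of analytic families of operators,'' \emph{Studia Math.} 79 (1984).
\bibitem{DNTT} D.~Dadush, A.~Nikolov, K.~Talwar and N.~Tomczak-Jaegermann, ``Balancing vectors in any norm,'' \emph{Proc. FOCS}, 2018.
\bibitem{HV} T.~S.~Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory} 39 (1993).
\bibitem{HCG} M.~Hayashi, H.-C.~Cheng and L.~Gao, ``Resolvability of classical-quantum channels,'' arXiv preprint, 2024.
\bibitem{HPW} X.~He, S.~S.~Pradhan and A.~Winter, ``On the strong converse exponent and error exponent of the classical soft covering,'' arXiv:2409.18307.
\bibitem{LSV} L.~Lov\'asz, J.~Spencer and K.~Vesztergombi, ``Discrepancy of set-systems and matrices,'' \emph{European J. Combin.} 7 (1986).
\bibitem{McC} C.~A.~McCarthy, ``$c_p$,'' \emph{Israel J. Math.} 5 (1967).
\bibitem{MO17} M.~Mosonyi and T.~Ogawa, ``Strong converse exponent for classical-quantum channel coding,'' \emph{Commun. Math. Phys.} 355 (2017).
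\bibitem{MO21} M.~Mosonyi and T.~Ogawa, ``Divergence radii and the strong converse exponent of classical-quantum channel coding with constant compositions,'' \emph{IEEE Trans. Inf. Theory} 67 (2021).
\bibitem{Pie} A.~Pietsch, \emph{Operator Ideals}, North-Holland, 1980.
\bibitem{Pis} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.
\bibitem{TW} K.~Takahashi and S.~Watanabe, ``Classical-quantum channel resolvability using matrix multiplicative weight update algorithm,'' arXiv:2601.12230.
\bibitem{Tro} J.~A.~Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.} 8 (2015).
\bibitem{Win} A.~Winter, ``Coding theorem and strong converse for quantum channels,'' \emph{IEEE Trans. Inf. Theory} 45 (1999).
\bibitem{YC} S.~Yagli and P.~Cuff, ``Exact exponent for soft covering,'' \emph{IEEE Trans. Inf. Theory} 65 (2019).
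\end{thebibliography}

\end{document}
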